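# A Logarithmic Law for Communication Rounds in Real-Time, Fully Distributed CAV Platooning Control under Speedometer Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many rounds $m$ of nearest-neighbor communication per sampling period a chain of $n$ connected and autonomous vehicles (CAVs) needs in order to reproduce the spacings of centralized control. The vehicles are double integrators with bounded disturbances. They measure spacings and relative speeds exactly, and their own speeds to within $\eta>0$. The benchmark is the constraint-free closed loop of the platoon centered model predictive control (MPC) of Shen, Kammara and Du, with any horizon and uniformly stabilizing diagonal weights. Suppose this closed loop keeps a suitable margin from the acceleration and speed limits. Then, for $m\ge2$ and large $n/m$, the smallest achievable worst-case deviation from its spacings, over all time, is of order $\ln(n/m)/m$. The upper bound is attained by a scheme that obeys these limits, and the lower bound holds for every deterministic scheme. Hence $\Theta(\log n)$ rounds per sample are necessary and sufficient for a deviation bounded in $n$. Warm-started solvers need far more, even for identical weights. At horizon one, every stabilizing linear solver that remembers only the last control amplifies the leader's acceleration exponentially in $n/m$. At every horizon, the Douglas–Rachford scheme with fixed parameters needs $\Theta(n^2)$ iterations per sample for stability.

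*Keywords*: Connected and autonomous vehicle, platooning, real-time distributed algorithm, string stability, clock synchronization

## 1 Introduction

Platoon centered control chooses the accelerations of all vehicles by minimizing one objective for the whole platoon [1, 2]. Its appeal is that the platoon moves almost as a rigid body: a maneuver of the leader need not disturb the gaps further back. Since roadside computers are often unavailable, the vehicles must produce this motion themselves.

Shen, Kammara and Du [1] developed a fully distributed implementation. They split the objective into locally coupled convex functions and apply Douglas–Rachford splitting, started from the previous solution; see [3] for nonlinear dynamics. Their stability analysis assumes that the exact minimizer is applied, and their tests involve ten CAVs. A sampling period, however, has room for only a limited number $m$ of communication rounds. Whether fully distributed control can replace centralized control in a long platoon therefore depends on how $m$ must grow with the platoon length $n$.

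The theory of real-time optimization gives sufficient iteration counts or sampling rates for a fixed system [4, 5, 6, 7]. The string stability literature gives obstructions for linear controllers of limited range [8], for high-order consensus [9], and for general digital controllers that use relative measurements only [10]. The last of these does not apply to vehicles with speedometers. To our knowledge, matching upper and lower bounds on $m$ have not been obtained.

In this paper we obtain such bounds. The benchmark is the centralized closed loop in the constraint-free regime, which is also the regime analyzed in [1, Section 5]. The contributions are the following.

1. We construct two schemes that reproduce all centralized spacings, at all times, to within $O((1+\ln(n/m))/m)$, provided the centralized speeds stay in a bounded band. They allow any horizon and vehicle-dependent weights. The first is linear, has small constants, and converges when the perturbations die out. The second obeys the acceleration and speed limits if the centralized motion keeps a margin from them.

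2. We prove a matching lower bound for all deterministic schemes, whatever their memory, message length and control effort. It holds for arbitrarily small positive bounds on the speedometer errors and disturbances. For identical weights, the linear scheme matches its leading constant as the disturbance bound tends to zero and $m$ grows.

3. We show that, for identical weights, warm-started solvers need exponentially more rounds. At horizon one, a linear solver that remembers only the last control needs $\Omega(n)$ rounds for bounded amplification. At every horizon, the iteration of [1] with fixed parameters and a fixed iteration count destabilizes the platoon unless that count is of order $n^2$ or more.

The switching rule of the second scheme, and its level-by-level analysis, are adapted from gradient clock synchronization [11, 12, 13]. Here they must cope with inertia, an uncontrolled leader, and limits shared by many vehicles. The lower bounds of [11, 12] hide errors in uncertain message delays, which our model does not have. Our lower bound uses disturbances that vary linearly along the platoon, as in [10], and superposes them over all time scales. The mechanism in the third contribution is the known fragility of loops with three integrators [9]; the warm start supplies the third one.

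Section 2 describes the vehicles and their communication, and Section 3 the centralized benchmark. Section 4 develops the two schemes. Section 5 proves the lower bound and the logarithmic law. Section 6 analyzes warm-started solvers, and Section 7 concludes.

## 2 Vehicle Dynamics, Sensing, and Real-Time Communication

The leader has index $0$ and the CAVs have indices $1,\dots,n$. We take the sampling period as the unit of time. Positions and speeds obey

$$
x_i(k+1)=x_i(k)+v_i(k)+\tfrac12\big(u_i(k)+d_i(k)\big),\qquad v_i(k+1)=v_i(k)+u_i(k)+d_i(k),
$$

where $u_i$ is the command, $|d_i|\le\delta$ is an unknown disturbance, and $d_0=0$. For a desired spacing $\Delta$, put

$$
z_i=x_{i-1}-x_i-\Delta,\qquad z_i'=v_{i-1}-v_i,\qquad w_i=u_{i-1}-u_i,
$$

and $\tilde x_i=x_i-x_0+i\Delta$, $\tilde v_i=v_i-v_0$. Let $v_*=v_0(0)$. The platoon is *in formation* when $z=z'=0$.

**Constraints.** As in [1], these are $a_{\min}\le u_i\le a_{\max}$ with $a_{\min}<0<a_{\max}$, the speed limits $v_{\min}\le v_i\le v_{\max}$, and

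$$
x_{i-1}-x_i\ \ge\ \Delta_{\rm s}(v_i):=L+rv_i-\frac{(v_i-v_{\min})^2}{2a_{\min}},
$$

where $L$ is a vehicle length and $r$ a reaction time.

**Sensing.** At time $k$, CAV $i$ measures $z_i$, $z_i'$ and $\hat v_i=v_i+e_i$, where $|e_i(k)|\le\eta$. CAV 1 also receives $v_0$ and $u_0$, so it can replace its reading by its exact speed.

**Communication.** The network is the chain with edges $(i,i+1)$. In an *$m$-round scheme*, the CAVs measure, exchange messages with their neighbors $m$ times, and then apply their commands. Messages and commands are arbitrary deterministic functions of everything the sender has seen. A *run* is specified by the initial state, the leader's motion, and the sequences $d$ and $e$.

## 3 Platoon Centered MPC and the Centralized Closed Loop

The MPC of [1] with horizon $p$ predicts a constant leader acceleration and minimizes

$$
\frac12\sum_{s=1}^p\Big(\|S_n^{-1}u(k+s-1)\|^2_{Q_{w,s}}+\|z(k+s)\|^2_{Q_{z,s}}+\|z'(k+s)\|^2_{Q_{z',s}}\Big).
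$$

Here $S_n$ is the lower triangular matrix of ones and $\|y\|_Q^2=y^TQy$. The weights are diagonal and nonnegative, and $Q_{z,1}$, $Q_{z',1}$ and all $Q_{w,s}$ are positive definite.

The objective separates in the planned relative commands $\mathbf w_i\in\mathbb R^p$. Up to a constant, the $i$th term is

$$
\tfrac12\mathbf w_i^TU_i\mathbf w_i+\mathbf w_i^T(g_iz_i+g_i'z_i'),
$$

with a further linear term proportional to $u_0$ when $i=1$. The matrix $U_i$ is positive definite, and $\mathbf e_1^Tg_i=\sum_s(s-\frac12)(Q_{z,s})_{ii}>0$; see [1, Section 5]. Put $\gamma_i=\mathbf e_1^TU_i^{-1}g_i$ and $\gamma_i'=\mathbf e_1^TU_i^{-1}g_i'$. For a constant $\gamma_0$, the constraint-free control law is

$$
w_i^c=-\gamma_iz_i^c-\gamma_i'z_i'^c+\mathbf 1_{\{i=1\}}(1-\gamma_0)u_0. \tag{1}
$$

The superscript $c$ marks the *centralized motion*: the trajectory of (1) with the same initial state, leader and disturbances as the given run. It is the trajectory of the constrained MPC as long as the constraint-free plan is feasible.

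**A.1** The weights of every vehicle belong to one compact set of weights as above, independent of $n$, on which the matrices
$$
A_i=\begin{bmatrix}1-\gamma_i/2&1-\gamma_i'/2\\-\gamma_i&1-\gamma_i'\end{bmatrix}
$$
are Schur stable.

We assume A.1 throughout. Schur stability is obtained in [1] for $p\le3$, and for larger $p$ with small late-stage state weights. By compactness, the powers of the $A_i$ decay at a uniform geometric rate. Also $\gamma_i=\det(I-A_i)>0$.

The pair $(z_i^c,z_i'^c)$ evolves by $A_i$ with input $d_{i-1}-d_i$, and with the additional input $u_0$ when $i=1$. Thus bounded inputs and initial errors give centralized spacing errors that are bounded uniformly in $n$. The difficulty is that the command $u_i^c=u_0-\sum_{j\le i}w_j^c$ depends on the current data of all preceding vehicles. These data can be collected if $m\ge n-1$, but not in general.

Where stated, we use the following margin condition on a run. It involves fixed constants $v_{\min}\le\underline v<\overline v\le v_{\max}$ and $\sigma>0$ with $\sigma\ge4(\eta+\delta)$.

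**A.2** For all $i,j\ge1$ and all $k$, the speed $v_i^c$ lies in $[\underline v+\sigma,\overline v-\sigma]$, and both $u_i^c$ and $u_i^c-u_j^c$ lie in $[a_{\min}+\sigma,a_{\max}-\sigma]$.

**Remark 3.1.** The weights are *identical* if they do not depend on $i$; we then drop this index. Summing (1) gives $u_i^c=\gamma_0u_0-\gamma\tilde x_i^c-\gamma'\tilde v_i^c$, so each CAV moves like a single follower subject to its own disturbance. After a start in formation, the speeds and commands of any two CAVs differ by $O(\delta)$. Hence A.2 holds for every $n$ once one undisturbed follower satisfies it with an additional margin of order $\delta$.

## 4 Fully Distributed Schemes with Logarithmically Many Rounds

### 4.1 Local Reconstruction of the Centralized Spacings

Let $\phi_i=x_i-x_i^c$ and $\psi_i=v_i-v_i^c$, with $\phi_0=\psi_0=0$. The disturbances cancel, so that

$$
\psi_i(k+1)=\psi_i(k)+u_i(k)-u_i^c(k),\qquad \phi_i(k+1)=\phi_i(k)+\tfrac12\big(\psi_i(k)+\psi_i(k+1)\big), \tag{2}
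$$

with zero initial values. In particular, $z_i-z_i^c=\phi_{i-1}-\phi_i$ is a double integrator driven by $w_i-w_i^c$. If CAV $i$ learns $w_i$ in each period, then (1), (2) and its measurements give it $z_i^c$, $z_i'^c$ and $w_i^c$ recursively.

The vehicles thus know the centralized motion through its differences. Their task is to keep the differences of $\phi$ small without knowing $\phi$.

### 4.2 A Linear Scheme

The first scheme makes a local estimate of the missing common speed, and revises each past estimate as data from more distant vehicles arrive. For a given run, put

$$
V_1=\sup_k|v_1^c+u_1^c-v_*|,\qquad V_2=\eta+\sup_{i\ge1,\,k}\big|(v_i^c+u_i^c)-(v_1^c+u_1^c)\big|.
$$

**Theorem 4.1.** *Let $2\le m\le n$, $h=m-1$ and $\Lambda=1+\ln(n/h)$. There is a linear $m$-round scheme, with no constraints imposed, such that in every run and for all $i,k$,*

$$
|z_i-z_i^c|\le\frac{2V_1+\Lambda V_2}{h},\qquad |v_i-v_i^c|\le4V_1+2\Lambda V_2 .
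$$

*If $v_0(k)$ converges and $d(k),e(k)\to0$, then $z(k),z'(k)\to0$.*

*Proof.* In each period, $h$ rounds are used to forward all known data. In the last round each CAV sends its command to its follower. At time $k$, CAV $i$ therefore has the data of time $k-t$ from the window

$$
I_t(i)=\{1\le j\le n:\ |j-i|\le R_t\},\qquad R_t=(t+1)h .
$$

Take $e_1=0$ and define $y_i=v_i^c+u_i^c+e_i-v_*$. Then $|y_1|\le V_1$ and $|y_i-y_1|\le V_2$. Moreover,

$$
y_{j-1}-y_j=z_j'^c+w_j^c+\hat v_{j-1}-\hat v_j-z_j'\quad(j\ge2),\qquad y_1=v_0+u_0-z_1'^c-w_1^c-v_* .
$$

So CAV $i$ knows all differences of $y(k-t)$ within $I_t(i)$. It knows the values themselves if $1\in I_t(i)$.

Let $T=\lceil n/h\rceil$. Put $\bar y_j=y_j-y_1$, and extend this vector by $\bar y_0=0$, $\bar y_{-j}=-\bar y_j$ and $\bar y_{n+j}=\bar y_{n+1-j}$ for $1\le j\le n$. Define matrices $G_t$ by $G_{-1}=0$ and, for $t\ge0$,

$$
(G_ty)_i=\omega_t(i)\,y_1+\frac{\mathbf 1_{\{t\le T-2\}}}{2R_t+1}\sum_{|j-i|\le R_t}\bar y_j,
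$$

$$
\omega_t(i)=\min\Big\{1,\Big(\frac{i-1}{h}-t\Big)_+\Big\}-\frac{i-1}{hT}\,\mathbf 1_{\{T\le t<2T\}} .
$$

Row $i$ of $G_t$ is supported in $I_t(i)$. Indeed, if $1\notin I_t(i)$, then $t\le T-2$ and $\omega_t(i)=1$, so $y_1$ cancels and the row is an average with sum one. In that case row $i$ of $I-G_0$ (for $t=0$) or of $G_t-G_{t-1}$ (for $t\ge1$) has sum zero. Consequently CAV $i$ can compute

$$
u_i(k)=v_*-\hat v_i(k)+y_i(k)-\sum_{t=0}^k\big((G_t-G_{t-1})\,y(k-t)\big)_i .
$$

Substitution in (2) gives

$$
\psi(k+1)=-\sum_{t=0}^k(G_t-G_{t-1})\,y(k-t),\qquad \sum_{s=0}^{k+1}\psi(s)=-\sum_{t=0}^kG_t\,y(k-t). \tag{3}
$$

The vector $\phi(k)$ is the mean of two consecutive partial sums of $\psi$.

Set $\omega_t(0)=0$. Then $\sum_t|\omega_t(i)-\omega_t(i-1)|\le2/h$ for all $i\ge1$. The moving average vanishes at $i=0$ by oddness, and it changes by at most $V_2/R_t$ from $i-1$ to $i$. Since $\sum_{t\le T-2}1/(t+1)\le\Lambda$, the spacing bound follows from (3).

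The total variation of $\omega_t(i)$ in $t$, starting from zero at $t=-1$, is at most $4$. The moving average changes by at most $2V_2/(t+1)$ at step $t$ for $1\le t\le T-2$, and by at most $V_2$ when it is switched on or off. This gives the speed bound.

Under the last hypothesis, $z^c,z'^c\to0$ and $y(k)$ tends to a vector with equal entries. Since $\sum_t\omega_t(i)=0$ and $G_t=0$ for $t\ge2T$, formula (3) gives $\phi,\psi\to0$. ∎

**Remark 4.1.** The logarithm multiplies only $V_2$. For identical weights and a start in formation, $V_2=\eta+O(\delta)$, however the leader moves. For example, take a period of one second, $n=1000$, $m=41$, $V_1=9$ m/s and $V_2=0.3$ m/s. Every spacing then stays within $0.5$ m of its centralized value.

### 4.3 A Scheme That Obeys the Acceleration and Speed Limits

The speed bound in Theorem 4.1 grows with $n$. We now remove this growth. Let $2\le m\le n$ and put

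$$
h=\lfloor m/2\rfloor,\quad N=\lfloor n/h\rfloor,\quad V=\overline v-\underline v,\quad T_0=\lceil V/\sigma\rceil+1,\quad \kappa=5VT_0 .
$$

Vehicle $ah$ is called *anchor* $a$, for $0\le a\le N$. Anchor $0$ is the leader, with $u_0^c=u_0$. Define

$$
Y_a=\phi_{ah},\qquad q_a=Y_a-Y_{a-1}\quad(1\le a\le N),\qquad q_{N+1}=0 .
$$

For each CAV $i$ with $|i-ah|<h$, anchor $a$ has a *virtual speed* $v_i^c+\psi_{ah}$. If the anchor applies the command $u$, it also has a *virtual command* $u+u_i^c-u_{ah}^c$ for this CAV.

In the first $h$ rounds, each anchor $a\ge1$ collects the data of Section 4.1. It computes $q_a$, $q_{a+1}$ and two intervals:

- $\mathcal A$, the set of $u$ for which all its virtual commands lie in $[a_{\min},a_{\max}]$;
- $\mathcal B$, the set of $u$ for which all its predicted virtual speeds $\hat v_{ah}+(v_i^c-v_{ah}^c)+(u+u_i^c-u_{ah}^c)$ lie in $[\underline v+\sigma/4,\overline v-\sigma/4]$.

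It then chooses its command as follows.

- **Slow.** If $q_a>(l-\frac12)\kappa$ and $q_{a+1}<(l+\frac12)\kappa$ for some odd integer $l$, it takes $\min(\mathcal A\cap\mathcal B)$.
- **Fast.** If $q_a<(l+\frac12)\kappa$ and $q_{a+1}>(l-\frac12)\kappa$ for some even integer $l\ne0$, it takes $\max(\mathcal A\cap\mathcal B)$.
- **Free.** Otherwise it takes any point of $\mathcal A\cap\mathcal B$, for instance the projection of a preferred command.

The first two cases exclude each other, since the two integers would differ by less than one. An anchor is free whenever $|q_a|,|q_{a+1}|\le\kappa/2$.

In the next $h$ rounds the anchors send out their choices, with CAV 1 acting for the leader. A CAV between two anchors interpolates their virtual commands linearly in its index. A CAV behind anchor $N$ uses that anchor's virtual command. Thus $u_i-u_i^c$, $\psi_i$ and $\phi_i$ are piecewise linear in $i$, and each CAV learns $w_i$, as Section 4.1 requires.

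**Lemma 4.1.** *Under A.2, the set $\mathcal A\cap\mathcal B$ is never empty, and all CAVs satisfy $u_i\in[a_{\min},a_{\max}]$ and $v_i\in[\underline v,\overline v]$. The increments $\dot Y_a(k)=Y_a(k)-Y_a(k-1)$ lie in $[-V,V]$. For $a\ge1$:*

*(S) if $q_a(k)\ge l\kappa\ge q_{a+1}(k)$ with $l$ odd, then $\dot Y_a(k)\le-\sigma/2$;*

*(F) if $q_a(k)\le l\kappa\le q_{a+1}(k)$ with $l\ne0$ even, then $\dot Y_a(k)\ge\sigma/2$.*

*Proof.* We show by induction that all virtual speeds lie in $[\underline v,\overline v]$. By A.2 this holds at time zero, and it always holds for anchor $0$, whose virtual commands are admissible too.

Let $a\ge1$. A predicted virtual speed differs from the true next one by at most $\eta+\delta\le\sigma/4$. So any $u\in\mathcal B$ continues the induction. By A.2,

$$
\mathcal A\supseteq\{u:|u-u_{ah}^c|\le\sigma\},\qquad \mathcal B\supseteq\{u:|\psi_{ah}+u-u_{ah}^c|\le\sigma/2\}. \tag{4}
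$$

At $u=\min\mathcal A$, one virtual command equals $a_{\min}$. The condition on $u_i^c-u_j^c$ makes all of them at most $-\sigma$. All predicted virtual speeds are then at most $\overline v+\eta-\sigma$, so $\min\mathcal A\le\max\mathcal B$. Symmetrically, $\max\mathcal A\ge\min\mathcal B$. The intervals therefore meet.

Actual commands and speeds are convex combinations of virtual ones, so they obey the limits. In particular $|\psi_i|\le V-\sigma$, which bounds $\dot Y_a$.

Under the hypothesis of (S), one of $|q_a(k)|$ and $|q_{a+1}(k)|$ is at least $\kappa$. These quantities start at zero and change by at most $2V$ per step, so $k>T_0$. Since $2VT_0<\kappa/2$, the anchor was slow at times $k-T_0,\dots,k-1$. By (4), each slow step replaces $\psi_{ah}$ by at most $\max\{\psi_{ah}-\sigma,-\sigma/2\}$. Hence $\psi_{ah}\le-\sigma/2$ at times $k-1$ and $k$, and (2) gives (S). The proof of (F) is symmetric. ∎

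The next lemma follows the potential argument of [12, 13]. Its potentials are one-sided, so that the leader never has to be fast or slow.

**Lemma 4.2.** *Under A.2, for all $a$ and $k$,*

$$
|q_a(k)|\le Q:=\kappa\Big(6+\frac{4V}{\sigma}\ln(15T_0N)\Big).
$$

*Proof.* Suppose $\max_a(Y_a-\kappa a)$ is positive for the first time at $k$. A maximizer has $a\ge1$ and $q_a\ge\kappa\ge q_{a+1}$. By (S), the maximum was larger at time $k-1$, a contradiction. Thus $Y_a\le\kappa a$. Likewise, (F) with $l=-2$ gives $Y_a\ge-2\kappa a$. Hence the numbers

$$
\Psi_l=\sup_k\ \max_{0\le a\le b\le N}\big[Y_b(k)-Y_a(k)-l\kappa(b-a)\big],\qquad l\ge1,
$$

lie in $[0,3\kappa N]$. They are nonincreasing in $l$. We claim that for odd $l\ge3$,

$$
\Psi_l\le(V-\sigma/2)\,T,\qquad\text{where } T=\lfloor\Psi_{l-1}/V\rfloor. \tag{5}
$$

Fix $a$ and a time $k_1$. Let $P(k)=\max_{b\ge a}[Y_b(k)-l\kappa(b-a)]$. Whenever $P(k)>Y_a(k)$, a maximizer has $b>a$ and satisfies the hypothesis of (S). Therefore

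$$
P(k)\le P(k-1)-\sigma/2\qquad\text{if }P(k)>Y_a(k). \tag{6}
$$

Suppose first that $P=Y_a$ at some time in $[k_1-T,k_1]$, as is always the case if $k_1\le T$. After the last such time, $P-Y_a$ grows by at most $V-\sigma/2$ per step. This gives the bound in (5) at time $k_1$.

Otherwise, let $k_0=k_1-T$ and let $b>a$ attain $P(k_0)$. For $k\ge k_0$, put

$$
F(k)=\max_{0\le j\le b}\big[Y_b(k_0)-V(k-k_0)-(l-1)\kappa(b-j)-Y_j(k)\big].
$$

Then $F(k_0)\le\Psi_{l-1}$, and the term $j=b$ is never positive. If $F(k)>0$ with $k>k_0$, a maximizer $j<b$ is either the leader or satisfies $q_j\le(l-1)\kappa\le q_{j+1}$. In both cases $\dot Y_j(k)\ge0$, so $F(k)\le F(k-1)-V$. It follows that $F(k_1)<V\le\kappa$.

Taking $j=a$ and using $b-a\ge1$, we obtain $Y_a(k_1)\ge P(k_0)-VT$. By (6), $P(k_1)\le P(k_0)-\sigma T/2$. Subtracting proves (5).

Let $J=\lceil(2V/\sigma)\ln(3\kappa N/V)\rceil$. Iterating (5) gives $\Psi_{2J+1}<V$, and then $\Psi_{2J+3}=0$. Thus $q_a\le(2J+3)\kappa$. The process $-Y$ satisfies (S) and (F) with the parities exchanged. The same argument with even $l\ge4$ gives $-q_a\le(2J+4)\kappa$. Finally, $(2J+4)\kappa\le Q$. ∎

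**Theorem 4.2.** *Let $2\le m\le n$. In every run satisfying A.2, the scheme above obeys the acceleration and speed limits, and for all $i,k$,*

$$
|z_i-z_i^c|\le\frac Qh\le C\,\frac{1+\ln(n/m)}m,\qquad |z_i'-z_i'^c|\le\frac{2V}h,\qquad |w_i-w_i^c|\le\frac{2(a_{\max}-a_{\min})}h .
$$

*Here $C$ depends only on $V$ and $\sigma$. If all centralized spacings are at least $\Delta_{\rm s}(\overline v)+Q/h$, the safety distance constraints hold as well.*

*Proof.* Each deviation on the left is either zero or $1/h$ times the difference of $\phi$, $\psi$ or $u-u^c$ at two consecutive anchors. Apply Lemmas 4.1 and 4.2. The last statement holds because $\Delta_{\rm s}$ is increasing on $[v_{\min},\infty)$. ∎

The constant $C$ is much larger than the constants of Theorem 4.1, and we make no convergence claim for this scheme.

## 5 A Lower Bound for All Fully Distributed Schemes

Information about events $t$ periods ago reaches a vehicle only from a distance of about $mt$. Within that distance, the speedometer errors can conceal a common drift as well as a speed gradient of size $\eta/(mt)$. Summing these gradients over $t$ produces the logarithm.

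**Theorem 5.1.** *Let $\eta,\delta>0$, $m\ge1$ and $\nu=n/(m+1)$. There is a constant $C$, depending only on $\eta/\delta$, such that the following holds when $\nu\ge C$. For every $m$-round scheme, some run that starts in formation behind a constant-speed leader satisfies*

$$
\sup_k\ \max_{i\ge2}|z_i(k)|\ \ge\ \frac{\eta}{m+1}\big(\ln\nu-\ln\ln\nu-C\big).
$$

*In this run $\sum_i(|z_i^c|+|z_i'^c|)\le C'\delta$, and $|z_i^c|\le C'\eta/(m+1)$ for $i\ge2$. The constant $C'$ depends only on the set in A.1.*

*Proof.* Put $\mu=m+1$, $K=\lfloor\nu/\ln\nu\rfloor$ and $t_0=\lceil2\eta/\delta\rceil$.

*Step 1: what a vehicle can know.* Consider a field $f_j(k)$ with $|f_j|\le\eta$ and $f_0=0$, which vanishes at $k=0$ and for $k\ge K$. Set

$$
d_j(k)=f_j(k+1)-f_j(k),\qquad e_j=-f_j .
$$

The reading $\hat v_j(k)=v_*+\sum_{s<k}u_j(s)$ then carries no information. The other measurements of CAV $j$ are determined by the history of $f_{j-1}-f_j$ and the earlier commands of vehicles $j-1$ and $j$.

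In one period, dependence spreads over one link by sensing and over $m$ links by messages. By induction, everything CAV $i$ knows at the end of period $k$ is determined by the values $(f_{j-1}-f_j)(s)$ with $s\le k$ and $|j-i|<\mu(k-s+1)$. Now

$$
\tilde x_i(K)=\pi_i+\sum_kf_i(k),
$$

where $\pi_i$ depends only on $u_i(0),\dots,u_i(K-1)$. Hence two fields give the same $\pi_i$ if, for each $1\le t\le K$, their values at time $K-t$ differ by a constant on $\{j:|j-i|\le\mu t\}$.

*Step 2: the runs.* Let $\chi(t)=\min\{1,t/t_0,(K-t)/t_0\}$, and let $\operatorname{sat}$ denote truncation to $[-1,1]$. For an integer $c>\mu K$, define run $c$ by

$$
f_j(K-t)=\eta\,\chi(t)\operatorname{sat}\Big(\frac{j-c}{\mu t+1}\Big),\qquad j\ge1,\quad 0\le t\le K .
$$

From $t-1$ to $t$, the last factor changes by at most $1/t$, and $\chi$ changes by at most $1/t_0$. Since $\chi(t)\le t/t_0$, we have $|d_j|\le2\eta/t_0\le\delta$.

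Write $\xi_j^{(c)}$ for $\tilde x_j(K)$ in run $c$, and $\xi_j^{(0)}$ for its value when $f=0$. Put $\ell=3\mu K$ and $H=\eta\sum_t\chi(t)/(\mu t+1)$. By Step 1, CAV $c$ cannot distinguish run $c$ from run $c+1$. Likewise, CAV $c+\ell$ cannot distinguish run $c$ from $f=0$. Thus

$$
\xi_c^{(c+1)}=\xi_c^{(c)}-H,\qquad \xi_{c+\ell}^{(c)}=\xi_{c+\ell}^{(0)}+\eta\sum_t\chi(t). \tag{7}
$$

*Step 3: summation along the platoon.* Let $c_0=\mu K+1$ and $c_1=n-\ell$. We may assume $\xi_n^{(0)}\ge\xi_{c_0+\ell}^{(0)}$; otherwise use the fields $-f$ and negate all the $\xi$. Let $Z$ be the largest value of $|z_j(K)|$, $j\ge2$, in the runs $c_0,\dots,c_1$.

The first identity in (7) gives $\xi_{c+1}^{(c+1)}\le\xi_c^{(c)}-H+Z$. The second gives $\xi_{c_1}^{(c_1)}-\xi_{c_0}^{(c_0)}\ge-2\ell Z$. Therefore $(c_1-c_0)(H-Z)\le2\ell Z$. Since $c_1-c_0+2\ell\ge n$,

$$
Z\ge H\Big(1-\frac{2\ell}n\Big)\ge\frac\eta\mu\Big(1-\frac6{\ln\nu}\Big)\sum_{t=t_0}^{K-t_0}\frac1{t+1}.
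$$

This is the asserted lower bound.

Finally, at each time $d_j$ is piecewise linear in $j\ge1$, with at most three nonconstant pieces. Hence $\sum_j|d_{j-1}-d_j|\le7\delta$. Also $|d_{j-1}-d_j|\le\eta/\mu$ for $j\ge2$. The uniform decay of the powers of the $A_j$ gives the two centralized bounds. ∎

Define

$$
\mathcal E(n,m)=\inf_{\text{$m$-round schemes}}\ \ \sup_{\text{runs}}\ \ \sup_{i,k}|z_i(k)-z_i^c(k)|,
$$

where the runs start in formation at speed $v_*$ and satisfy A.2.

**Theorem 5.2 (logarithmic law).** *Let $\eta,\delta>0$, $\underline v+\sigma<v_*<\overline v-\sigma$ and $\sigma<\min\{a_{\max},-a_{\min}\}$. There are constants $c,C>0$, independent of $n$ and $m$, such that for $m\ge2$ and $n\ge Cm$,*

$$
c\,\frac{\ln(n/m)}m\ \le\ \mathcal E(n,m)\ \le\ C\,\frac{\ln(n/m)}m .
$$

*This holds whether or not the schemes must obey the acceleration and speed limits. If they need not, and the weights are identical, then as $n/m\to\infty$,*

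$$
\frac{\eta-o(1)}{m+1}\,\ln\frac nm\ \le\ \mathcal E(n,m)\ \le\ \frac{\eta+C'\delta+o(1)}{m-1}\,\ln\frac nm ,
$$

*where $C'$ depends only on the weights.*

*Proof.* Apply Theorem 5.1 with a sufficiently small fixed disturbance bound $\delta'\le\delta$. By (1) and the bound on $\sum_i(|z_i^c|+|z_i'^c|)$, the resulting run satisfies A.2. Subtracting its centralized spacing error gives both lower bounds. The upper bounds follow from Theorem 4.2, and from Theorem 4.1 with Remark 3.1. ∎

In particular, for $m=m(n)\ge2$, the deviation stays bounded as $n\to\infty$ if and only if $m=\Omega(\log n)$. It tends to zero if and only if $m/\log n\to\infty$.

## 6 Closed Loop Analysis of Warm-Started Solvers

We now compare this law with the usual practice of spending the rounds on a solver. In this section the weights are identical, $d=0$, and no constraint is active. The last condition holds near a strictly feasible formation, so the instability proved below also applies to the constrained scheme.

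### 6.1 Linear Solvers That Remember Only the Last Control

Let $p=1$. The minimizer is $u^\star=\gamma_0u_0\mathbf 1-\gamma\tilde x-\gamma'\tilde v$. If $q,q'>0$ are the spacing and relative speed weights, then

$$
U\gamma=q/2,\qquad U\gamma_0=q/4+q',\qquad \gamma'=\gamma_0+\gamma/2 .
$$

In particular $0<\gamma<2\gamma_0$.

A *linear warm-started solver of range $m$* computes $u_i(k)$ as a fixed linear function of $u_j(k-1)$, $z_j(k)$ and $z_j'(k)$ for $|j-i|\le m$, and of $u_0(k)$ if $i\le m+1$. It must return $u(k-1)$ whenever this vector equals $u^\star(k)$. Its coefficients may depend on $i$, $n$ and $m$. Examples are gradient steps, restarted Chebyshev iterations and truncated forward substitution.

**Proposition 6.1.** *There are $c,C>0$, depending only on the weights, with the following property. If such a solver gives a Schur stable closed loop, then the transfer function $T_n$ from $u_0$ to $u_n$ satisfies $\|T_n\|_\infty\ge C^{-1}e^{c(n-1)/m}$.*

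*Proof.* The fixed point condition gives

$$
u(k)=u(k-1)+B\big(u^\star(k)-u(k-1)\big),
$$

where $B_{ij}=0$ for $|i-j|>m$. The coefficient of $z_1$ is $\gamma B\mathbf 1$, so $B\mathbf 1$ is supported in $\{i\le m+1\}$. Stability makes $B$ invertible, because a position offset in its kernel would be an equilibrium.

Let $\mathcal G(\zeta)=(\gamma\zeta+\gamma_0(\zeta-1))/(\zeta-1)^2$. In the transform domain, $u^\star=(\mathcal G+\gamma_0)u_0\mathbf 1-\mathcal Gu$. Hence

$$
f(\vartheta(\zeta))=\frac{\mathcal G+\zeta^{-1}}{\mathcal G+\gamma_0}\,T_n(\zeta),\qquad f(y)=\mathbf e_n^T(yI+B)^{-1}B\mathbf 1,\qquad \vartheta=\frac{\zeta-1}{1+\zeta\mathcal G}.
$$

The factor in front of $T_n$ is bounded on $|\zeta|\ge1$, since $(\zeta-1)^2(\mathcal G+\gamma_0)=\zeta(\gamma_0\zeta-\gamma_0+\gamma)$ has both zeros inside the unit circle.

The function $\vartheta$ has a triple zero at $1$, and $\vartheta(\infty)=\infty$. The image of $\{|\zeta|>1\}\cup\{\infty\}$ therefore contains $\infty$ and a punctured neighborhood of $0$. Adding $0$ gives a connected open set, independent of the solver, on which $|f|\le C\|T_n\|_\infty$.

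Now $f(0)=1$. Also $\mathbf e_n^TB^j\mathbf 1=0$ for $1\le j<(n-1)/m$, so $f$ vanishes at $\infty$ to order at least $(n-1)/m$. Choose a Jordan subdomain containing $0$ and $\infty$, and map it conformally onto the unit disk with $\infty\mapsto0$. Let $\varrho\in(0,1)$ be the modulus of the image of $0$. Schwarz's lemma gives $1\le C\|T_n\|_\infty\,\varrho^{(n-1)/m}$. ∎

### 6.2 The Douglas–Rachford Scheme

Let $p$ be arbitrary, $n\ge2$ and $u_0=0$. The Hessian of the objective is $W=\mathcal L\otimes U$, where $\mathcal L=S_n^{-T}S_n^{-1}$. The minimizer is $\mathbf u_i^\star=-U^{-1}(g\tilde x_i+g'\tilde v_i)$.

In [1], each CAV holds its own plan and copies of its neighbors' plans. Let $E$ be the copying map, so that $E^TE=D\otimes I_p$ with $D=\operatorname{diag}(2,3,\dots,3,2)$. Put $E^\dagger=(E^TE)^{-1}E^T$ and $\Pi=EE^\dagger$. Let $F$ place each block in its owner's slot, so that $E^TF=I$.

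Let $H\succeq0$ be the block diagonal matrix of the local Hessians in any convex decomposition of $W$ over these neighborhoods. Then $E^THE=W$ and $\|H\|\le\|W\|\le4\|U\|$. For $0<\alpha<1$ and $\rho>0$, the iteration of [1, Algorithm 1] is

$$
\xi\ \mapsto\ \xi+2\alpha\Big[(I+\rho H)^{-1}\big((2\Pi-I)\xi+\rho FW\mathbf u^\star\big)-\Pi\xi\Big]. \tag{8}
$$

In real time, the vehicles perform $m$ iterations per period, of two rounds each, starting from the final $\xi$ of the previous period. They apply the first stage of $E^\dagger\xi$.

**Theorem 6.1.** *There are $c,C>0$, depending only on $p$, the weights, $\alpha$ and $\rho$, with the following property. The closed loop has an eigenvalue outside the closed unit disk if $1\le m\le cn^2$, and it is Schur stable if $m\ge Cn^2$.*

*Proof.* All norms are spectral, and all constants are independent of $n$ and $m$.

*Step 1: the iteration matrix.* The linear part of (8) is $\Phi=(1-\alpha)I+\alpha\Theta(2\Pi-I)$, where $\Theta=2(I+\rho H)^{-1}-I$. Define the uniformly bounded matrices

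$$
X=E-\rho(HE-FW),\qquad Y=E^T(I+\rho H).
$$

Then $E^\dagger X=I$. With $\mathcal T=I-\Pi+\rho H\Pi$, direct multiplication gives

$$
(I+\rho H)(I-\Phi)=2\alpha\mathcal T,\qquad \mathcal TX=\rho FW,\qquad \mathcal T(I-FE^T)=I-FE^T .
$$

Thus $\mathcal T^{-1}=\rho^{-1}XW^{-1}E^T+I-FE^T$, and the fixed point of (8) is $X\mathbf u^\star$. Using also $HE=O(1)W^{1/2}$, we get

$$
(I-\Phi)^{-1}=\frac{XW^{-1}Y}{2\alpha\rho}+O(1),\qquad YX=D\otimes I_p+W^{1/2}O(1)W^{1/2}. \tag{9}
$$

For a complex unit vector $\xi$, put $a=\Pi\xi$, $b=\xi-a$ and $\omega=\langle\xi,\Phi\xi\rangle$. Then

$$
\operatorname{Re}(1-\omega)=\alpha\big(\langle a,(I-\Theta)a\rangle+\langle b,(I+\Theta)b\rangle\big),\qquad |\operatorname{Im}\omega|\le2\alpha|\langle a,(I-\Theta)b\rangle| .
$$

We have $cH\preceq I-\Theta\preceq C(I+\Theta)$, $I+\Theta\succeq cI$ and $W\succeq cn^{-2}I$. Hence $\operatorname{Re}(1-\omega)\ge cn^{-2}$ and $|\operatorname{Im}\omega|\le C\operatorname{Re}(1-\omega)$. Moreover, $|\omega-(1-\alpha)|\le\alpha$ gives $1-|\omega|^2\ge2(1-\alpha)\operatorname{Re}(1-\omega)$. On the numerical range of $\Phi$, therefore,

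$$
|\omega|\le1-cn^{-2},\qquad |1-\omega|\le C(1-|\omega|).
$$

The second inequality gives $|\omega^m-\omega^j|\le C(1-|\omega|^m)$ for $0\le j<m$. Consequently

$$
\Big|\frac{\omega^m}{1-\omega^m}-\frac1{m(1-\omega)}\Big|=\frac{\big|\sum_{j=0}^{m-1}(\omega^m-\omega^j)\big|}{m\,|1-\omega^m|}\le C .
$$

Crouzeix's theorem [14] states that $\|f(\Phi)\|$ is at most $11.08$ times the maximum of $|f|$ on the numerical range, for rational $f$ without poles there. With $\beta=2\alpha\rho m$, we conclude that

$$
\|\Phi^m\|\le Ce^{-cm/n^2},\qquad \mathcal R:=\Phi^m(I-\Phi^m)^{-1}=\beta^{-1}XW^{-1}Y+\mathcal R_0,\quad \mathcal R_0=O(1). \tag{10}
$$

The solver state obeys

$$
\xi(k)-X\mathbf u^\star(k)=\Phi^m\big(\xi(k-1)-X\mathbf u^\star(k)\big).
$$

If $\Phi^m$ is replaced by zero, the powers of the closed loop matrix decay geometrically, uniformly in $n$. Restoring $\Phi^m$ perturbs this matrix by $O(\|\Phi^m\|)$. This proves stability for $m\ge Cn^2$.

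*Step 2: the characteristic equation.* We look for a solution proportional to $\zeta^k$, where $\theta=1-1/\zeta$ is small and nonzero. For such a solution, the vehicle dynamics give $\mathbf u^\star=-\mathcal KE^\dagger\xi$, where

$$
\mathcal K=I_n\otimes\theta^{-2}U^{-1}g_\theta\mathbf e_1^T,\qquad g_\theta=(1-\theta)\big((1-\theta/2)g+\theta g'\big).
$$

A nonzero solution exists if $\det(\mathcal N+\theta\mathcal R)=0$, where $\mathcal N=I+X\mathcal KE^\dagger$.

Since $\mathbf e_1^TU^{-1}g=\gamma>0$, the matrix $\mathcal K(I+\mathcal K)^{-1}$ is bounded for small $\theta$. So is $\mathcal N^{-1}=I-X\mathcal K(I+\mathcal K)^{-1}E^\dagger$, and $\mathcal N^{-1}X=X(I+\mathcal K)^{-1}$. By (10) and the identity $\det(I+AB)=\det(I+BA)$, the condition is equivalent to $\det M(\theta)=0$, where

$$
M=\beta W(I+\mathcal K)+\theta Y(I+\theta\mathcal N^{-1}\mathcal R_0)^{-1}X .
$$

By (9),

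$$
M=M_0+W^{1/2}O(\theta)W^{1/2}+O(\theta^2),\qquad M_0=\beta\mathcal L\otimes(U+\theta^{-2}g_\theta\mathbf e_1^T)+\theta D\otimes I_p. \tag{11}
$$

*Step 3: reduction to scalar equations.* A congruence that is bounded and has bounded inverse takes $D$ to $I$ and $\mathcal L$ to $\operatorname{diag}(\lambda_j)$, with $\lambda_1\le\dots\le\lambda_n$. The eigenvalues of $\mathcal L$ are $4\sin^2\frac{(2j-1)\pi}{4n+2}$, and $2I\preceq D\preceq3I$. So $\lambda_1$ is of order $n^{-2}$, and $\lambda_2\ge5\lambda_1$ for large $n$. Let $\varepsilon=\beta\lambda_1$, which is of order $m/n^2$. We take it small, which forces $n$ to be large.

Put $t_j=\beta\lambda_j/\theta$. The blocks of $M_0$ are $\theta(I+t_jU+t_j\theta^{-2}g_\theta\mathbf e_1^T)$. For $\operatorname{Re}\theta>0$, their determinants are nonvanishing multiples of

$$
\chi_j(\theta)=\theta^2+t_j\mathbf e_1^T(I+t_jU)^{-1}g_\theta .
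$$

Suppose we have a closed disk with the following properties. It lies in a fixed sector $|\arg\theta|\le\text{const}<\pi/2$, omits $0$, and shrinks to $0$ with $\varepsilon$. The function $\chi_1$ has a zero inside it. On its boundary,

$$
|\chi_j|\ge c\,\frac{|t_j|}{1+|t_j|}\qquad\text{for all }j. \tag{12}
$$

Since $\|(I+t_jU)^{-1}\|\le C/(1+|t_j|)$, the Sherman–Morrison formula bounds the inverse of the $j$th block by $C/(|\theta|+\beta\lambda_j)$ on the boundary. Scale both sides of (11) by the block diagonal matrix with entries $(|\theta|+\beta\lambda_j)^{-1/2}$. The scaled $M_0$ has a bounded inverse. The scaled $M-M_0$ is $O(\theta)$, because $\beta\ge2\alpha\rho$.

For small $\varepsilon$, the segment from $M_0$ to $M$ therefore consists of invertible matrices at every boundary point. By the argument principle, $\det M$ has a zero in the disk. This zero satisfies $|1-\theta|<1$, that is, $|\zeta|>1$.

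*Step 4: choice of the disk.* Let $\varphi(t)=\mathbf e_1^T(I+tU)^{-1}g$. This rational function has $\varphi(0)>0$, and $t\varphi(t)\to\gamma>0$ as $t\to\infty$. Replacing $g_\theta$ by $g$ changes $\chi_j$ by $O(\theta)|t_j|/(1+|t_j|)$. It suffices to consider $\theta^2+t_j\varphi(t_j)$.

Suppose that $\varphi$ has no zero with $\operatorname{Re}t>0$. Take $\theta=(\varepsilon\varphi(0))^{1/3}s$ with $|s-e^{i\pi/3}|\le1/4$. Then

$$
\theta^2+t_j\varphi(t_j)=t_j\big(\varphi(0)s^3\lambda_1/\lambda_j+\varphi(t_j)\big).
$$

As $\varepsilon\to0$ we have $t_1\to0$, so the bracket for $j=1$ tends to $\varphi(0)(s^3+1)$. This limit has one zero inside the disk and none on its boundary. For $j\ge2$ we have $|s|^3\lambda_1/\lambda_j\le2/5$. This gives (12) when $|t_j|$ is below a small constant. For the remaining $j$, $|t_j\varphi(t_j)|$ is bounded below and $\theta^2\to0$.

Suppose instead that $\varphi$ has zeros with positive real part, and let $t_*$ be one of largest modulus. Take $\theta=\varepsilon/t$, where $t$ ranges over a small fixed disk around $t_*$ that contains no other zero. Then $\chi_1\to t\varphi(t)$. For $j\ge2$, the point $t_j$ lies in a fixed closed subsector of the right half-plane and $|t_j|\ge2|t_*|$. Hence $|t_j\varphi(t_j)|$ is bounded below, and (12) holds.

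In both cases Hurwitz's theorem gives a zero of $\chi_1$ inside the disk, and Step 3 applies. ∎

## 7 Conclusion

With bounded disturbances and speedometer errors, the spacings of constraint-free platoon centered MPC can be reproduced with a number of rounds per sample that is logarithmic in the platoon length, and with no fewer. Under the margin condition A.2, this can be done within the acceleration and speed limits. The schemes never solve the current optimization problem. They reconstruct the centralized spacings locally and use communication to distribute an error that no vehicle can measure. For identical weights, the warm-started solvers of Section 6 need linearly or quadratically many rounds.

The results concern spacings and other relative quantities; distant vehicles necessarily respond to the leader with a delay. We have not treated centralized motions along which constraints are active. Their spacings are no longer given by the local recursion (1), and whether the logarithmic law extends to them remains open.
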